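# On the Admissibility of Directional Tests in Normal Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional tests are exact in many normal models and sometimes reproduce $F$-tests, but otherwise their power has been assessed mainly by simulation. We consider independent multivariate normal linear models, each with more residual degrees of freedom than responses, and test a linear subspace of the canonical parameter against the full model. We prove that the directional acceptance region is convex given the sufficient statistic for the nuisance parameter, so that the test is conditionally admissible. For the general linear hypothesis on the means of one model, it is also unconditionally admissible and unbiased. For two or more linear constraints on concentration matrices, it is unconditionally admissible if and only if every combination of the constraint matrices has rank at most two, in which case it is an $F$-test. When this condition fails, another exact test has greater power at every alternative. In comparing many exponential rates, with one observation each, the gain in power can approach one minus the level.

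**Keywords**: admissibility; convexity; covariance selection; directional tests; multivariate analysis of variance

## 1 Introduction

### 1.1 Models and testing

Many hypotheses about vector parameters in normal theory are linear in the canonical parameter. Examples are equality of mean vectors under a common covariance, equality of variances or covariance matrices, sphericity, and conditional independence.

Let $Y_1,\dots,Y_g$ be independent. The $n_j\times q_j$ matrix $Y_j$ has mean $X_j\beta_j$, where $X_j$ has full column rank $k_j\ge0$, and its rows are independent and normal with covariance $\Lambda_j^{-1}$. Write $S_j$ for the residual sum of squares and products, which has $\nu_j=n_j-k_j$ degrees of freedom. We assume throughout that

$$a_j=(\nu_j-q_j-1)/2\ \ge 0,\qquad j=1,\dots,g. \tag{1}$$

Exponential samples are covered as well, since the total of $n$ exponential observations is distributed as $S_j$ with $k_j=0$, $q_j=1$ and $\nu_j=2n$.

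The sufficient statistic is $u=(X_j^TY_j,\,Y_j^TY_j)_{j\le g}$. The canonical parameter $\varphi=(\beta_j\Lambda_j,\,-\Lambda_j/2)_{j\le g}$ ranges over an open convex cone $\Phi$. With the trace inner product, $u$ has density

$$\exp\{\langle\varphi,u\rangle-\kappa(\varphi)\}\,h(u),\qquad h(u)=\prod_j|S_j(u)|^{a_j},$$

on the set where every $S_j$ is positive definite. We test

$$H:\ \varphi\perp V \tag{2}$$

against the rest of $\Phi$. Here $V$ is a subspace of dimension $d\ge1$, and some point of $\Phi$ is assumed to satisfy (2).

A test $\delta'$ *dominates* $\delta$ if $E_\varphi\delta'\le E_\varphi\delta$ under $H$ and $E_\varphi\delta'\ge E_\varphi\delta$ elsewhere, with strict inequality for some $\varphi$. A test is *admissible* if no test, randomized or not, dominates it.

### 1.2 Directional testing

Directional tests originate with Fraser and Massam (1985) and Skovgaard (1988). We use the form developed by Davison et al. (2014) and Fraser et al. (2016).

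Call the intersection of the sample space with a translate of $V$ a *fibre*. Conditioning on the fibre removes the nuisance parameter. Fibres are bounded, because for a parameter value in $H$ the quantity $\sum_j\operatorname{tr}\{\Lambda_j(Y_j-X_j\beta_j)^T(Y_j-X_j\beta_j)\}$ is constant on each of them.

The *centre* $u_\psi$ of a fibre is the point at which the maximum likelihood estimate satisfies $H$. It maximizes the strictly concave function $\sum_j n_j\log|S_j|$ over the fibre, and it varies continuously with the fibre. With $x=u-u_\psi\neq0$, the directional $p$-value is

$$p=\frac{\int_1^{t_{\max}}t^{d-1}h(u_\psi+tx)\,dt}{\int_0^{t_{\max}}t^{d-1}h(u_\psi+tx)\,dt}, \tag{3}$$

where the ray leaves the sample space at $t_{\max}$. We set $p=1$ at the centre.

The saddlepoint formula gives exactly (3), since its likelihood factor is proportional to $\prod|S_j|^{n_j/2}$ and the information determinant to $\prod|S_j|^{k_j+q_j+1}$. Under $H$, $p$ is uniform given the fibre and the direction of $x$. For fixed $0<\alpha<1$, the directional test rejects when $p<\alpha$.

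McCormack et al. (2018) showed that (3) reproduces the $F$-test in linear regression, Hotelling's $T^2$ test, and two-tailed $F$-tests for two variances or two rates. They recorded a concern, due to Jensen, that directional tests might have poor power, and noted that in their examples the tests inherit the power of $F$-tests. Huang et al. (2022, 2024) and Di Caterina et al. (2022) established exactness in many further problems, and Huang et al. (2022) compared powers by simulation. We know of no admissibility result for directional tests beyond the cases where they coincide with a classical test.

In §2 we prove that the acceptance region is convex on each fibre. In §3 we determine all hypotheses (2) on concentration matrices for which the test is admissible. In §4 we prove admissibility for the general linear hypothesis. The longer proofs are in the Supporting Information.

## 2 Convexity of acceptance regions

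### 2.1 Quantiles along a ray

Tests with convex acceptance sections form a complete class in exponential families (Matthes and Truax, 1967). The directional test chooses its critical value separately on each ray, so it is not evident that it belongs to this class. The following theorem, written in the variable $z=1/t$, shows that it does.

**Theorem 1.** *Let $d\ge2$ be real, $a_1,\dots,a_m\ge0$ and $0<\alpha<1$. For $x\in\mathbb R^m$ with $\max_i x_i>0$, let $Q(x)$ be the $\alpha$-quantile of the density proportional to*

$$z^{-d-1}\prod_{i=1}^m(1-x_i/z)^{a_i},\qquad z>\max_i x_i .$$

*Put $Q(x)=0$ otherwise. Then $Q$ is convex, positively homogeneous, and nondecreasing in each coordinate.*

The proof is in §S.1. Two limiting cases are familiar. As $\alpha\to0$, $Q$ tends to the positive part of the largest coordinate. As $\alpha\to1$, it tends after rescaling to the gauge that Ball (1988) associated with a log-concave function. Our proof for intermediate $\alpha$ uses the product form of the density.

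### 2.2 Conditional admissibility

We need the following argument of Birnbaum (1955) and Stein (1956).

**Lemma 1.** *Consider an exponential family with open canonical parameter space $\Phi$ in which the alternatives are dense, and let $\varphi_0$ be a null value. Suppose the acceptance region of a nonrandomized test $\delta$ is cut out of the sample space by half-spaces $\{\langle\gamma,u\rangle\le c\}$, each with $\varphi_0+s\gamma\in\Phi$ for all $s>0$. Then $\delta$ is admissible.*

*Proof.* Suppose $\delta'$ dominates $\delta$. By continuity $E_\varphi(\delta'-\delta)\ge0$ throughout $\Phi$, with equality at $\varphi_0$. The tests differ on a set of positive measure, so $\delta'<1$ on a non-null part of the rejection region.

Countably many of the sets $\{\langle\gamma,u\rangle>c\}$ cover that region, so $\delta'<1$ on a non-null part of one of them. Then $E_{\varphi_0}[(\delta'-\delta)\exp\{s(\langle\gamma,u\rangle-c)\}]\to-\infty$ as $s\to\infty$. This expectation is a positive multiple of $E_{\varphi_0+s\gamma}(\delta'-\delta)$, a contradiction. ∎

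**Theorem 2.** *Assume (1) and consider any hypothesis (2). On every fibre the set $\{p\ge\alpha\}$ is compact and convex, and the directional test is admissible in the conditional model.*

*Proof.* The matrix $G_j(u)=(X_j,Y_j)^T(X_j,Y_j)$ is affine in $u$, and its determinant is proportional to $|S_j|$. Write

$$G_j(u_\psi+x)=G_j(u_\psi)^{1/2}\{I-C_j(x)\}G_j(u_\psi)^{1/2},$$

so that $C_j(x)$ is symmetric and linear in $x\in V$. If its eigenvalues are $\lambda_{ji}$, then $h(u_\psi+tx)\propto\prod_{j,i}(1-t\lambda_{ji})^{a_j}$.

For $d=1$ the acceptance set is a closed interval. For $d\ge2$, the substitution $z=1/t$ shows that $p\ge\alpha$ exactly when $Q(\lambda)\le1$. The function $Q$ is convex and symmetric within each block. The diagonal of a symmetric matrix is a convex combination of permutations of its eigenvalues. Hence, as in Davis (1957),

$$Q(\lambda)=\max_{O_j\ \text{orthogonal}}Q\big[\{\operatorname{diag}(O_j^TC_j(x)O_j)\}_{j\le g}\big],$$

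which is convex in $x$. Since the fibre is bounded, $Q(\lambda)>\max\lambda_{ji}>0$ for $x\ne0$. The acceptance set is therefore a compact convex subset of the fibre.

The conditional density is proportional to $e^{\langle\theta,x\rangle}h(u_\psi+x)$, where $\theta$ is the projection of $\varphi$ on $V$. Every $\theta\in V$ occurs, because $\theta+c\varphi_0\in\Phi$ for $\varphi_0$ in $H$ and large $c$. Lemma 1 now applies. ∎

Theorem 2 does not exclude an improvement that loses power on some fibres and gains more on others. We now examine this possibility.

## 3 Inference in scale models

### 3.1 Linear hypotheses on concentration matrices

Put $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_g)$ and $S=\operatorname{diag}(S_1,\dots,S_g)$. Let $V$ be a $d$-dimensional space of symmetric matrices with the same block structure, and consider

$$H:\ \operatorname{tr}(\Lambda C)=0\quad\text{for all }C\in V, \tag{4}$$

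with the $\beta_j$ unrestricted. As before, $H$ is assumed nonempty. The $p$-value depends only on $S$, and is unchanged when $S$ is multiplied by a positive constant.

**Theorem 3.** *Assume (1) and let $0<\alpha<1$.*

*(a) If $d=1$, the directional test of (4) is admissible.*

*(b) If $d\ge2$ and every matrix in $V$ has rank at most two, the directional test is an $F$-test and is admissible.*

*(c) If $d\ge2$ and some matrix in $V$ has rank at least three, the directional test is inadmissible. There is a nonrandomized, scale-invariant test with rejection probability exactly $\alpha$ throughout $H$ and strictly greater power at every alternative.*

The proof occupies §§S.2–S.4. Parts (a) and (b) use the methods of Matthes and Truax (1967) and Kiefer and Schwartz (1965).

The main assertion is (c), which has two ingredients. First, on some fibre there is a ray along which two eigenvalues of $S$ reach zero together, and the denominator of (3) is not analytic at that direction. Second, once the overall scale is integrated out, a boundary that is not analytic can be deformed to gain power against all alternatives at once. The second idea comes from the complete class theory of invariant tests; see Marden (1981) and Cohen and Marden (1988, 1989). We give a direct construction, because (4) generally has nuisance parameters that invariance does not remove.

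### 3.2 Variances, covariance matrices and graphs

Theorem 3 settles the scale examples of Davison et al. (2014, §5) and the linear covariance hypotheses of Huang et al. (2022). In the table the alternative is unrestricted and (1) is assumed.

| Hypothesis | The directional test is admissible |
|---|---|
| Equality of $g$ normal variances or exponential rates | exactly when $g=2$ |
| Equality of $g\ge2$ covariance matrices of order $q\ge2$ | never |
| Sphericity in dimension $q\ge2$ | exactly when $q=2$ |
| A Gaussian graphical model | exactly when all missing edges share a vertex |
| Independence of several sets of variables | exactly when there are two sets and one is a singleton |

The first three lines follow by inspecting $V$. For a graph, $V$ is spanned by the matrices $e_ie_j^T+e_je_i^T$ of the missing edges. If these edges share a vertex, all ranks are at most two. Otherwise they include two disjoint edges or a triangle, which give rank four or three. The last line is a special case of the fourth.

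### 3.3 Comparison of many exponential rates

Theorem 3 does not measure the improvement. The next result shows that it can be as large as $1-\alpha$ in the limit.

**Theorem 4.** *Let $y_1,\dots,y_g$ be independent exponential observations, and test equality of their rates at a fixed level $\alpha$. For all sufficiently large $g$ there is a randomized test of exact size $\alpha$ that is strictly more powerful than the directional test at every alternative, and that has the following further property. If one mean is $\rho_g$ times the common value of the others, where $\rho_g/\log g\to\infty$ and $\rho_g/g\to0$, its power tends to one while the directional power tends to $\alpha$.*

The test is given explicitly in §S.5. The theorem applies equally to the variances of $g$ normal samples of size three, whose residual sums of squares are exponential.

## 4 Inference for location parameters

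### 4.1 The general linear hypothesis

Take $g=1$ and test $H:A\beta=\psi$, where $A$ is $r\times k$ of rank $r$ and $\Lambda$ is unknown. This has the form (2), with $d=rq$. It includes the regression $F$-test, Hotelling's $T^2$ test, and the one-way multivariate analysis of variance with common covariance studied by Huang et al. (2024).

**Theorem 5.** *Under (1), the directional test of $A\beta=\psi$ is admissible among all tests, and unbiased, at every level $0<\alpha<1$.*

*Proof.* Subtracting a null mean and rotating the rows changes $u$ affinely and leaves (3) unchanged. We obtain the canonical form

$$u=(Z_1,Z_2,U),\qquad U=S+Z_1^TZ_1+Z_2^TZ_2 .$$

Here $Z_1$ is $r\times q$ with mean zero under $H$, and $Z_2$ has unrestricted mean. Only $Z_1$ varies on a fibre, and the centre is $Z_1=0$.

Put $T=U-Z_2^TZ_2$, and let $w_1,\dots,w_r$ be the eigenvalues of $W=Z_1T^{-1}Z_1^T$. The integrand of (3) is proportional to

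$$t^{d-1}\prod_i(1-t^2w_i)^a. \tag{5}$$

Suppose $\min(r,q)\ge2$. Put $z=t^{-2}$ and apply Theorem 1 with $d/2\ge2$ in place of $d$. The test accepts when $Q(w)\le1$. As in Theorem 2, $Q$ defines a convex, positively homogeneous function of a symmetric matrix. This function vanishes on negative semidefinite matrices, so it is the support function of a set $\mathcal G$ of positive semidefinite matrices. The acceptance region is thus

$$\{\operatorname{tr}(GW)\le1\ \text{ for all }G\in\mathcal G\}. \tag{6}$$

If $\min(r,q)=1$ there is only one nonzero root, and (6) holds with $\mathcal G$ a single positive multiple of the identity.

We finish as in Stein (1956) and Schwartz (1967). Completing two squares gives, with $P=\Gamma^TG\Gamma$,

$$\operatorname{tr}(GW)=\max_{\Gamma,\,\Xi}\big\{2\operatorname{tr}(\Gamma^TGZ_1)+2\operatorname{tr}(\Xi PZ_2^T)-\operatorname{tr}(PU)-\operatorname{tr}(\Xi P\Xi^T)\big\}.$$

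The maximum is attained at $\Gamma=Z_1T^{-1}$ and $\Xi=Z_2$. Hence (6) is an intersection of half-spaces with normals $(2G\Gamma,\,2\Xi P,\,-P)$. As $P$ is positive semidefinite, moving the canonical parameter along such a normal keeps it in $\Phi$. Lemma 1 gives admissibility.

Perlman and Olkin (1980) proved that a test of this hypothesis is unbiased if it rejects for large values of a function nondecreasing in each root $w_i$. The directional test has this form by Theorem 1. ∎

### 4.2 Random regressors

Consider testing independence of two sets of $r\ge2$ and $q\ge2$ jointly normal variables, under (1). The directional integrand is again (5), with the squared canonical correlations as roots. The $p$-value is the same as that obtained by regressing one set on the other.

By Theorem 5 this test is admissible for every fixed value of the regressors. By Theorem 3(c) it is inadmissible when the regressors are normal with unknown covariance. This resembles the ancillarity paradox that Brown (1990) found in estimation.

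## 5 Discussion

For hypotheses (2), choosing a separate critical value on each ray gives a test that cannot be uniformly improved within any fibre. For the general linear hypothesis it cannot be uniformly improved at all, so the admissibility of the $F$ and $T^2$ tests carries over to their directional extension. For two or more constraints on concentration matrices, it can be improved except in the rank-two cases.

The gain in Theorem 3(c) may be very small when the groups are large. We have quantified it only in the example of Theorem 4, where $a_j=0$. Hypotheses (2) that constrain means and covariances together are covered by Theorem 2, but we have not classified their unconditional admissibility. Nor have we treated nonlinear hypotheses, or the unsaturated graphical alternatives of Di Caterina et al. (2022).

---

# Supporting Information

Auxiliary notation is local to each section.

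## S.1 Proof of Theorem 1

### S.1.1 Reduction to a second derivative

Homogeneity follows by rescaling $z$. Given convexity, monotonicity follows from $Q(x)\le Q(y)+Q(x-y)=Q(y)$ for $x\le y$. Since $Q(x)$ is continuous in the exponents, it suffices to prove convexity when all $a_i>0$.

On $D=\{x:\max x_i>0\}$, the function $Q$ is determined by

$$\int_0^{1/Q(x)}t^{d-1}\prod_i(1-tx_i)^{a_i}dt=(1-\alpha)M(x),\qquad M(x)=\int_0^\infty t^{d-1}\prod_i(1-tx_i)_+^{a_i}dt .$$

Each factor is locally absolutely continuous in $x_i$, so the partial derivatives of $M$ are obtained under the integral sign. After the substitution $t=s/\max x_i$, their integrands are locally bounded by a multiple of $(1-s)^{\min(a_i-1,0)}$. Hence $M$ is continuously differentiable on $D$, and so is $Q$.

As $x$ approaches a boundary point of $D$, $M(x)\to\infty$ by Fatou's lemma, while the integral over any bounded interval stays bounded. Thus $Q(x)\to0$, and $Q$ is continuous on $\mathbb R^m$.

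By continuity we need only consider lines $x+\epsilon v$ for which $v$ has distinct coordinates. Such a line has finitely many points with tied coordinates. Also, $Q$ is nonnegative and vanishes on the convex complement of $D$. It therefore suffices to show that

$$\partial_\epsilon^2Q(x+\epsilon v)\big|_{\epsilon=0}\ge0\quad\text{when } x_1>\max(0,x_2,\dots,x_m). \tag{S1}$$

### S.1.2 Differentiating the quantiles

Put $x_0=v_0=0$ and $a_0=-(d+1)-\sum_{i\ge1}a_i$. In the rest of §S.1, unmarked sums and products run over $0\le i\le m$. The density at $x+\epsilon v$ is

$$f_\epsilon(z)=c(\epsilon)\prod(z-x_i-\epsilon v_i)^{a_i}.$$

Let $F_\epsilon$ be its distribution function, and write $f=f_0$. Define $\zeta(z,\epsilon)$ by $F_\epsilon(\zeta)=F_0(z)$, and let $\xi(z)$ and $\eta(z)$ be its first and second derivatives in $\epsilon$ at zero. Then (S1) holds for every $\alpha$ if $\eta\ge0$.

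Near the lower endpoint, $F_\epsilon(z)^{1/(a_1+1)}$ is $z-x_1-\epsilon v_1$ times a positive analytic function of $(z,\epsilon)$. By the implicit function theorem, $\xi$ and $\eta$ are bounded there. Near infinity, $\{1-F_\epsilon(z)\}^{1/d}$ is $1/z$ times a positive analytic function of $(1/z,\epsilon)$, so $\xi$ and $\eta$ are $O(z)$. Consequently $f\xi$ and $f\eta$ vanish at both ends of $(x_1,\infty)$.

Put $\sigma_i=(\xi-v_i)/(z-x_i)$. Differentiate the identity $\log f_\epsilon(\zeta)+\log\partial_z\zeta=\log f(z)$ once and twice in $\epsilon$. For constants $c_1$ and $c_2$ this gives

$$\xi'+\sum a_i\sigma_i=c_1, \tag{S2}$$

$$(f\eta)'=f\,(R+c_2),\qquad R=(\xi')^2+\sum a_i\sigma_i^2 .$$

If $R$ is nonincreasing, then $f\eta$ is a concave function of $F_0(z)$. It vanishes at both ends, so it is nonnegative. It remains to prove $R'\le0$.

Let $s_i=\sigma_i-\xi'$. Then $\sigma_i'=-s_i/(z-x_i)$, and (S2) gives $\xi''=-\sum a_i\sigma_i'$. Therefore

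$$R'=-2\sum\frac{a_is_i^2}{z-x_i}. \tag{S3}$$

Among the weights $a_i$, only $a_0$ is negative.

### S.1.3 Controlling the negative term

Fix $z_*>x_1$, evaluate the $s_i$ there, and put $b_i=z_*-x_i>0$. Let $T>0$ have density proportional to $f(z_*+t)$. Define

$$\mu=ET<\infty,\qquad k_i=E\frac{T}{T+b_i},\qquad l_i=b_ik_i .$$

We first find a linear constraint on the $s_i$. Let $\tilde\xi$ be $\xi$ minus its tangent line at $z_*$, so that

$$\xi(z)-v_i=\tilde\xi(z)+s_ib_i+\xi'(z_*)(z-x_i).$$

By (S2), $\tilde\xi'+\tilde\xi f'/f+\sum a_is_ib_i/(z-x_i)$ is constant, and its value at $z_*$ is $\sum a_is_i$. Hence

$$(f\tilde\xi)'=f\sum a_is_i\,\frac{z-z_*}{z-x_i}.$$

Integrating over $(z_*,\infty)$ gives

$$\sum a_is_ik_i=0. \tag{S4}$$

Next, integrate the derivatives of $tf(z_*+t)$ and $t^2f(z_*+t)$ over $t>0$. The boundary terms vanish because $f(z)=O(z^{-d-1})$. Using $\sum a_i=-(d+1)$, we obtain

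$$\sum a_ik_i=-1,\qquad\sum a_il_i=-(d-1)\mu .$$

As functions of $b_i$, $k_i$ decreases and $l_i$ increases. So $\sum a_i(k_i-k_0)(l_i-l_0)\le0$, the term $i=0$ being zero. Jensen's inequality gives $k_0\le\mu/(\mu+b_0)$, that is, $\mu\ge l_0/(1-k_0)$. Combining these facts,

$$\sum a_ik_il_i\le-(d-1)\mu k_0-l_0+(d+1)k_0l_0\le-\frac{l_0}{1-k_0}\{1-3k_0+(d+1)k_0^2\}.$$

The quadratic in braces is positive for $d\ge2$. Thus $\sum_{i\ge1}a_ib_ik_i^2\le|a_0|b_0k_0^2$. By (S4) and the Cauchy–Schwarz inequality,

$$a_0^2s_0^2k_0^2=\Big(\sum_{i\ge1}a_is_ik_i\Big)^2\le|a_0|\,b_0k_0^2\sum_{i\ge1}\frac{a_is_i^2}{b_i}.$$

This says that $\sum a_is_i^2/b_i\ge0$. By (S3), $R'(z_*)\le0$, which proves Theorem 1. ∎

## S.2 The space of constraints

Let $V$ be as in (4), with $d\ge2$. It is orthogonal to a positive definite matrix, so every nonzero member has eigenvalues of both signs. A *block vector* is a vector supported on one block.

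**Lemma 2.** *(i) Suppose $V$ is not supported on a single block, or contains a matrix of rank at least three. Then there is a plane $E$, spanned by block vectors, such that the restrictions to $E$ of the quadratic forms in $V$ include a positive definite form and span a space of dimension at least two. In particular, $V$ contains a matrix of rank at least three.*

*(ii) Otherwise, after a linear change of responses in the one block concerned, (4) becomes*

$$\Lambda_{12}=\dots=\Lambda_{1,d+1}=0,\qquad\text{or}\qquad\Lambda_{11}=\Lambda_{22},\ \ \Lambda_{12}=0 . \tag{S5}$$

*Proof.* (i) The functionals $C\mapsto v^TCv$, for block vectors $v$, span the dual of $V$. Suppose at least two blocks contribute nonzero functionals. If every two functionals from different blocks were dependent, all would be proportional, contrary to $d\ge2$. So two vectors from different blocks give independent functionals. On their span, $V$ restricts to all diagonal forms.

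Suppose instead that $V$ lies in one block and contains $C$ of rank at least three. Changing its sign if necessary, $C$ is positive definite on some plane $\operatorname{span}(v,w)$. Take $C'\in V$ not proportional to $C$. Suppose the two forms were proportional on $\operatorname{span}(v',w)$ for every $v'$ near $v$. The ratio would be the constant $c=w^TC'w/w^TCw$, and the form $C'-cC$ would vanish on an open set, which is impossible. One of these planes therefore serves as $E$.

In either case some member of $V$ has two positive eigenvalues, and it also has a negative one.

(ii) Every nonzero member now has one positive and one negative eigenvalue. Choose coordinates so that $C_0=e_1e_2^T+e_2e_1^T\in V$, and let $J$ be its leading $2\times2$ block. Partition $C\in V$ as

$$C=\begin{pmatrix}K&L^T\\L&N\end{pmatrix},\qquad L=(l_1,l_2).$$

For small $\epsilon$, the matrix $C_0+\epsilon C$ has rank two, so its Schur complement vanishes: $N=\epsilon L(J+\epsilon K)^{-1}L^T$. Hence $N=0$ and $L(J+\epsilon K)^{-1}L^T=0$. Letting $\epsilon\to0$ gives $l_1l_2^T+l_2l_1^T=0$, so $l_1=0$ or $l_2=0$. A vector space is not a union of two proper subspaces, so we may assume $l_2=0$ throughout $V$.

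If also $l_1=0$ throughout, $V$ is the orthogonal complement of a positive definite matrix among the symmetric $2\times2$ matrices. Transforming that matrix to the identity gives the second form in (S5).

Otherwise, $l_1\ne0$ forces $\{(J+\epsilon K)^{-1}\}_{11}=0$, that is, $K_{22}=0$. By density this holds throughout $V$. Then $V=\{e_1b^T+be_1^T:b\in W\}$ for a $d$-dimensional subspace $W$, which cannot contain $e_1$. A change of basis gives the first form. ∎

## S.3 Proof of Theorem 3(a) and (b)

### S.3.1 One constraint

Let $\delta$ be the directional test, suppose $\delta'$ dominates it, and put $\Delta=\delta'-\delta$. The function

$$G(\varphi)=\int\Delta(u)\,e^{\langle\varphi,u\rangle}h(u)\,du$$

is nonnegative on $\Phi$ and zero on $H$. Its derivative along $V$ therefore vanishes on $H$. Let $x$ be a linear coordinate along $V$. Since $H$ is open in $V^\perp$, uniqueness of Laplace transforms gives $\int\Delta h\,dx=\int x\Delta h\,dx=0$ on almost every fibre.

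For an alternative $\varphi$, the function $e^{\langle\varphi,u\rangle}$ is strictly convex in $x$. On each fibre, subtract its chord through the endpoints of the acceptance interval, which leaves the integral unchanged. The difference is negative inside the interval, where $\Delta\ge0$, and positive outside, where $\Delta\le0$. Thus $G(\varphi)<0$ unless $\Delta=0$ almost everywhere. Either conclusion contradicts domination.

### S.3.2 Constraints of rank two

By Lemma 2 we may assume (S5). Here $S$, $a$, $q$ and $\nu$ refer to the block concerned. The centre satisfies $S_\psi^{-1}\perp V$. So $I-S_\psi^{-1/2}SS_\psi^{-1/2}$ has trace zero and rank at most two. Its nonzero eigenvalues are $\pm\rho$, where $1-\rho^2=|S|/|S_\psi|$.

The integrand of (3) is proportional to $t^{d-1}(1-t^2\rho^2)^a$. Therefore $p$ is the probability that a $\mathrm{Beta}(d/2,a+1)$ variable exceeds $\rho^2$. This is an $F$-test on $d$ and $\nu-q+1$ degrees of freedom.

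For admissibility we use mixtures of the kind introduced by Kiefer and Schwartz (1965). Let $R$ index the coordinates of the block that do not appear in (S5). Write $S_{[R]}$ for the corresponding principal submatrix, an empty determinant being one. The test rejects when $m_1>cm_0$, for a constant $c>1$, where

$$m_1=(|S|\,|S_{[R]}|)^{-1/2},\qquad m_0=(|S_\psi|\,|S_{[R]}|)^{-1/2}.$$

Both functions are positive mixtures of $\exp\{-\operatorname{tr}(\Gamma S)/2\}$ over matrices $\Gamma=\eta\eta^T+\zeta\zeta^T$, as the following Gaussian integrals show.

- For $m_1$, give Lebesgue measure to $\eta\in\mathbb R^q$ and to $\zeta$ supported on $R$. Almost no such $\Gamma$ is orthogonal to $V$.
- In the first case of (S5), let $W=\{2,\dots,d+1\}$. Then $m_0=(|S_{[\{1\}\cup R]}|\,|S_{[W\cup R]}|)^{-1/2}$. Take $\eta$ supported on $\{1\}\cup R$ and $\zeta$ on $W\cup R$. Every such $\Gamma$ is orthogonal to $V$.
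- In the second case, $m_0=2/(|S_{[R]}|\operatorname{tr}T)$, where $T$ is the Schur complement of $S_{[R]}$. Take $\eta=se_1+\eta'$ and $\zeta=se_2+\zeta'$, with $\eta',\zeta'$ supported on $R$, and use the measure $s\,ds\,d\eta'd\zeta'$ on $s>0$. Again $\Gamma\perp V$.

Take $\Lambda=I+\Gamma$ in this block, and the identity in the others. Give $\operatorname{vec}\beta_j$ the centred normal law with covariance $(I-\Lambda_j^{-1})\otimes(X_j^TX_j)^{-1}$. The least squares estimates then have a fixed nonsingular normal law, free of $\Gamma$ and independent of the residuals.

Suppose $\delta'$ dominates $\delta$, and let $\bar\delta$ be its average over this law of the estimates. Integrating the domination inequalities over the two mixtures gives

$$\int(\bar\delta-\delta)(m_1-cm_0)\,e^{-\sum_j\operatorname{tr}S_j/2}\,h\,\prod_j dS_j\ \ge0 .$$

The integrals converge absolutely. Indeed $m_0\le m_1$, and the integral of $m_1$ is proportional to $E|S_{[R]}|^{-1/2}$ under a Wishart law with $\nu-1\ge q$ degrees of freedom. This is finite because $R$ has at most $q-2$ elements.

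The integrand is nonpositive, and $m_1\ne cm_0$ almost everywhere. So $\bar\delta=\delta$ almost everywhere. As $\delta$ takes only the values zero and one, $\delta'=\delta$ almost everywhere, a contradiction. ∎

## S.4 Proof of Theorem 3(c)

### S.4.1 A fibre with a nonanalytic boundary

Take $E$ from Lemma 2(i), and let $S_*$ be the orthogonal projection on $E^\perp$, which is block diagonal. If $C\in V$ is positive definite on $E$, then $S_*+\epsilon C$ is positive definite for small $\epsilon>0$. Thus $S_*$ lies on the boundary of a fibre.

Let $S_0$ be the centre of that fibre, and write its acceptance set as $\{x\in V:Q_0(x)\le1\}$, with $Q_0$ the homogeneous function in the proof of Theorem 2. We claim that $Q_0$ is not real analytic on $V\setminus\{0\}$.

If it were, the denominator $M(x)$ of (3) would also be analytic, because

$$(1-\alpha)M(x)=\int_0^{1/Q_0(x)}t^{d-1}h(S_0+tx)\,dt$$

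and this integral stays inside the positive definite cone.

Choose $C'\in V$ whose restriction to $E$ is not proportional to that of $S_0$, and put $x=S_*-S_0+\epsilon C'$. At $\epsilon=0$, the largest eigenvalue of $-S_0^{-1/2}xS_0^{-1/2}$ is one, with multiplicity two. By analytic perturbation theory for symmetric matrices (Kato, 1976, Ch. II), it splits into analytic branches $\lambda_1(\epsilon)$ and $\lambda_2(\epsilon)$. Their derivatives at zero are the eigenvalues of $-C'|_E$ relative to $S_0|_E$, which are distinct. So $\tau=\lambda_1-\lambda_2$ is an analytic local coordinate.

Let $a,b\ge0$ be the exponents of the blocks containing the two branches, and substitute $1/t=\lambda_1+y$. For a small fixed $r>0$ and $|\tau|<r$, $M$ is an analytic function of $\tau$ plus

$$I(\tau)=\int_{\max(0,-\tau)}^r y^a(y+\tau)^bK(y,\tau)\,dy .$$

Here $K$ is holomorphic for $|y|,|\tau|<2r$ and positive for real arguments.

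The same integral taken over $(0,r)$, with the principal branch, is holomorphic on the disc $|\tau|<r$ slit along $(-r,0]$. It equals $I$ for $\tau>0$. Its limit from above at a negative $\tau$ is

$$I(\tau)+e^{i\pi b}\int_0^{-\tau}y^a|y+\tau|^bK(y,\tau)\,dy\ \neq\ I(\tau).$$

If $I$ were analytic at zero, the identity theorem would make this limit equal to $I(\tau)$ for small $|\tau|$. The claim follows.

### S.4.2 Integrating out the scale

Fix $\Lambda_0$ satisfying $H$. Index the fibres on which $\langle\Lambda_0,S\rangle=1$ by their projection $y$ on $V^\perp$, and let $S_y$ be their centres. The index ranges over an open subset of an affine hyperplane in $V^\perp$. If this is a single point, $dy$ denotes unit mass. After rescaling, the fibre of §S.4.1 has an index $y_0$.

Write $S=c(S_y+x)$, with $c>0$ and $x\in V$. Then $dS\propto c^{D-1}dc\,dy\,dx$, where $D=\sum_j q_j(q_j+1)/2$. For a bounded function $\Delta(y,x)$, integration over $c$ gives

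$$E_\Lambda\Delta=C(\Lambda)\int\langle\Lambda,S_y\rangle^{-N}\int\Delta(y,x)\,(1+\langle\theta,x\rangle)^{-N}h(S_y+x)\,dx\,dy . \tag{S6}$$

Here $C(\Lambda)>0$, $N=D+\sum_j a_jq_j$, and $\theta$ is the projection of $\Lambda/\langle\Lambda,S_y\rangle$ on $V$. In particular, $\theta=0$ exactly when $H$ holds.

Choose an open convex set $O\subset V$ that contains the acceptance set at $y_0$ and whose closure, translated by $S_{y_0}$, lies in that fibre. For $y$ near $y_0$, the matrix $S_y+x$ is positive definite for all $x\in O$. So, whatever the value of $\Lambda$, the vector $\theta$ lies in the compact set

$$\Theta=\{\theta\in V:\ 1+\langle\theta,x\rangle\ge0\text{ for all }x\in O\}.$$

On each compact subset of $O$, $1+\langle\theta,x\rangle$ is bounded away from zero uniformly over $\Theta$.

For $\theta=\rho e\in\Theta$, with $|e|=1$ and $\rho\ge0$, Taylor's formula gives

$$(1+\langle\theta,x\rangle)^{-N}=1-N\langle\theta,x\rangle+N(N+1)\rho^2k_{\rho,e}(x), \tag{S7}$$

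$$k_{\rho,e}(x)=\langle e,x\rangle^2\int_0^1(1-s)(1+s\rho\langle e,x\rangle)^{-N-2}ds .$$

The pairs $(\rho,e)$, including those with $\rho=0$, form a compact set. The Hessian of $k_{\rho,e}$ is $(1+\rho\langle e,x\rangle)^{-N-2}\,e\otimes e$. Every probability mixture of these functions is therefore convex, with Laplacian one at the origin. It is also analytic on $O$, since the functions are holomorphic and uniformly bounded in a complex neighbourhood of each point.

### S.4.3 Finding a direction of improvement

For $\omega$ on the unit sphere of $V$, let $R_y(\omega)$ be the radius of the acceptance set on fibre $y$. It is jointly continuous in $(y,\omega)$. Put $b(\omega)=R_{y_0}(\omega)\omega$, and write $(\cdot,\cdot)$ for the $L^2$ inner product on the sphere.

Minimize $\|(m-\ell)\circ b\|$ over mixtures $m$ of the $k_{\rho,e}$ and affine functions $\ell$. The minimum is attained, because the functions $m\circ b$ form a compact convex set and the functions $\ell\circ b$ a finite-dimensional subspace. The minimizing residual $\sigma=(m-\ell)\circ b$ is continuous, and the first-order conditions are

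$$(\sigma,\ell'\circ b)=0\ \text{ for all affine }\ell',\qquad(\sigma,k_{\rho,e}\circ b)\ge\|\sigma\|^2\ \text{ for all }(\rho,e). \tag{S8}$$

We show that $\sigma\ne0$. Otherwise the convex analytic function $F=m-\ell$ vanishes on the boundary of the acceptance set, and so is nonpositive inside it. If $F(0)=0$, convexity makes $F$ vanish on the whole set, contrary to its Laplacian being one at the origin. Hence $F(0)<0$, and $\langle\nabla F(b),b\rangle\ge-F(0)>0$ at every boundary point. The implicit function theorem, applied to $F\{x/Q_0(x)\}=0$, then makes $Q_0$ analytic away from zero. This contradicts §S.4.1.

### S.4.4 Constructing the test

For affine $\ell$, put

$$v_\ell(\omega)=\frac{\sigma(\omega)+\ell\{b(\omega)\}}{R_{y_0}(\omega)^{d-1}\,h\{S_{y_0}+b(\omega)\}},$$

and replace the acceptance radius on fibre $y$ by $R_y-\epsilon v_\ell$. The resulting change $\Delta$ in the test satisfies $\int\Delta\,k\,h\,dx=\epsilon J_k$ for any smooth $k$ on $O$, where

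$$J_k(y,\epsilon,\ell)=\int v_\ell(\omega)\int_0^1\big[k(r\omega)\,h(S_y+r\omega)\,r^{d-1}\big]_{r=R_y(\omega)-s\epsilon v_\ell(\omega)}\,ds\,d\omega .$$

Near $(y_0,0,0)$, both $J_k$ and its derivative in $\ell$ are continuous, and

$$J_k(y_0,0,\ell)=(\sigma+\ell\circ b,\ k\circ b).$$

Impose the $d+1$ equations $J_k=0$, for $k$ in a basis of the affine functions. By (S8) they hold at $(y_0,0,0)$. Their Jacobian in $\ell$ there is a Gram matrix, which is nonsingular because the boundary of the acceptance set lies in no hyperplane. The implicit function theorem gives a continuous solution $\ell(y,\epsilon)$ with $\ell(y_0,0)=0$.

By (S8) and compactness, there are a neighbourhood of $y_0$ and an $\epsilon>0$ for which this solution satisfies $J_{k_{\rho,e}}\ge\|\sigma\|^2/2$ for all $(\rho,e)$. Use the modified radius for $y$ in this neighbourhood, and the directional test elsewhere. The resulting test is nonrandomized and scale invariant.

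By (S7), the inner integral in (S6) is $\epsilon N(N+1)|\theta|^2J_{k_{\rho,e}}$ on the neighbourhood, and it is zero elsewhere. Hence $E_\Lambda\Delta=0$ under $H$, and $E_\Lambda\Delta>0$ at every alternative. ∎

## S.5 Proof of Theorem 4

### S.5.1 The test

Put $x_i=y_i/\sum_j y_j$ and $s=1-g\min x_i$. Write $x_i=(1-s)/g+sw_i$, so that $w$ lies on the boundary of the unit simplex. Under $H$, $x$ is uniform on the simplex, and $w$ is uniform on its boundary and independent of $s$. Here $h=1$, $d=g-1$ and $t_{\max}=1/s$, so $p=1-s^{g-1}$.

Define

$$\tau(w)=\frac1g\sum_{k\ne l}\sqrt{w_kw_l},\qquad\epsilon=g^{-8},\qquad B=\Big\{p\ge\alpha+\epsilon,\ \max_i x_i>\frac{17\log g}{g}\Big\}.$$

Then $0\le\tau\le1$, and under $H$ we have $E\tau=\pi(g-2)/(4g)$. For large $g$, the null probability $\gamma$ of $B$ satisfies

$$\gamma\le g(1-17g^{-1}\log g)^{g-1}\le g^{-15}.$$

Put $\epsilon'=(\epsilon+\gamma)/E\tau$. The new test rejects on $B\cup\{p<\alpha+\epsilon\}$, except that when $\alpha-\epsilon'\le p<\alpha$ it accepts with probability $\tau(w)$. Its size is $\alpha+\epsilon+\gamma-\epsilon'E\tau=\alpha$.

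### S.5.2 Comparing the powers

Take any alternative, and scale the rates $\theta_i$ to have average one. The density of $x$ relative to its null law is $\langle\theta,x\rangle^{-g}\prod\theta_i$. Also $\langle\theta,x\rangle=\langle\vartheta,w\rangle$, where $\vartheta_i=1-s+s\theta_i$. With expectations over the null law of $w$, put

$$f_1(s)=E\langle\vartheta,w\rangle^{-g}-1,\qquad f_2(s)=\frac{E\{\tau(w)\langle\vartheta,w\rangle^{-g}\}}{E\tau}-1 .$$

The set $B$ is permutation invariant, so by Jensen's inequality the null average of $\langle\theta,x\rangle^{-g}$ over $B$ is at least one. The gain in power, divided by $\prod\theta_i$, is therefore at least

$$\epsilon\inf_{s\in\mathcal I}f_1(s)-(\epsilon+\gamma)\sup_{s\in\mathcal I}f_2(s), \tag{S9}$$

where $\mathcal I$ is the interval on which $\alpha-\epsilon'\le p\le\alpha+\epsilon$.

Below, $c$ and $C$ denote positive constants depending only on $\alpha$, and $g$ is large. The interval $\mathcal I$ has length at most $Cg^{-9}$. On it, $1/2\le s\le1-c/g$, and so $c/g\le\vartheta_i\le g$.

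If $w$ is Dirichlet with parameters $b_i$ summing to $g$, then $E\langle\vartheta,w\rangle^{-g}=\prod\vartheta_i^{-b_i}$. This follows by integrating out the total of independent gamma variables with rates $\vartheta_i$. The uniform law on the face $w_j=0$, weighted by $w_k$ or by $\sqrt{w_kw_l}$, is such a law. Since $\sum_k w_k=1$, we obtain, with $\Pi=\prod\vartheta_i$ and averages over distinct indices,

$$\Pi(1+f_1)=\operatorname{ave}\frac{\vartheta_j}{\vartheta_k},\qquad\Pi(1+f_2)=\operatorname{ave}\frac{\vartheta_j}{\sqrt{\vartheta_k\vartheta_l}} .$$

Let $v=\operatorname{ave}(\vartheta_j-\vartheta_k)^2=2\sum(\vartheta_i-1)^2/(g-1)$. Then

$$\Pi(f_1-f_2)=\tfrac12\operatorname{ave}\,\vartheta_j\big(\vartheta_k^{-1/2}-\vartheta_l^{-1/2}\big)^2\ge cg^{-4}v .$$

Because the $\vartheta_i$ have average one, $1-\Pi\le-\sum\log\vartheta_i\le\sum(\vartheta_i-1)^2/\vartheta_i$. Hence

$$\Pi f_1=\operatorname{ave}\frac{(\vartheta_j-\vartheta_k)^2}{2\vartheta_j\vartheta_k}+1-\Pi\le Cg^2v .$$

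Together these bounds give $f_2\le(1-cg^{-6})f_1$ on $\mathcal I$.

Now $z=\langle\theta,w\rangle-1$ has mean zero and exceeds $-1$. Taylor's formula gives

$$f_1(s)=g(g+1)s^2\,E\Big\{z^2\int_0^1(1-r)(1+rsz)^{-g-2}dr\Big\}>0 .$$

Since $|rz|/(1+rsz)\le\max\{1/s,1/(1-s)\}$, we have $|(\log f_1)'|\le Cg^2$ on $\mathcal I$. So $\sup f_1\le(1+Cg^{-7})\inf f_1$. As $\gamma/\epsilon\le g^{-7}$, the quantity (S9) is at least

$$\epsilon\inf_{\mathcal I}f_1\,\big\{1-(1+g^{-7})(1+Cg^{-7})(1-cg^{-6})\big\}.$$

This is positive for all $g$ beyond a threshold depending only on $\alpha$.

### S.5.3 One large mean

Let $y_1$ have mean $\rho_g$ and the other observations mean one. Since $\rho_g/g\to0$, we have $\sum y_i/g\to1$ in probability. Also $g\min y_i$ converges in law to a standard exponential variable. Thus $p$ is asymptotically uniform, and the directional power tends to $\alpha$.

Since $\rho_g/\log g\to\infty$, the event $x_1>17g^{-1}\log g$ has probability tending to one. On this event the new test rejects unless $\alpha-\epsilon'\le p<\alpha$, which has probability tending to zero. Its power therefore tends to one. ∎
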